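# Out-of-distribution Generalization Bounds for Overlapping Sources Whose Empirical Minimizers Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Gong and Liu (2026) bound the target excess risk of empirical risk minimization (ERM) on the event that one hypothesis minimizes the empirical risk of every source. We show that on this event the optimal rate depends on how much the unlabeled source distributions overlap. Take a fixed number of equally sized sources with $n$ examples in total, an optimal classifier shared with the target, Bernstein exponent $\beta$ and transfer exponent $\rho\ge1$. If the sources overlap outside a set of mass $\tau$, then at fixed high confidence the worst-case rate over classes of VC dimension at most $d$ is, up to a logarithm,

$$\Big(\min\big\{(d/n)^{\frac1{2-\beta}},\ \sqrt{\tau d/n}+d/n\big\}+n^{-\frac1{2-\beta}}\Big)^{1/\rho}.$$

ERM attains this rate, and the lower bound covers improper learners. For $\beta<1$ and small $\tau$, the improvement on the known rate can be polynomial. We also treat sources whose empirical minimizers conflict. For any fixed nonatomic marginals and a shared optimal classifier, we find the exact constant that converts the observed conflict into excess risk on the source mixture. No learner has a smaller constant than ERM.

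## 1. Introduction

### 1.1. Background

In out-of-distribution (OOD) generalization, a learner receives samples from sources $P_1,\dots,P_K$ and is evaluated on an unseen target $Q$. Zou et al. (2026) analyze this problem through transfer exponents. For fixed $K$, equal parameters and a shared optimal classifier, their lower bound has order $(d/n)^{1/((2-\beta)\rho)}$. They prove that ERM nearly attains this order under the *empirical RCS condition*, which asks that some hypothesis be empirically optimal on all sources at once.

The two bounds concern different events. The lower bound does not require empirical RCS to hold in the samples on which the learner fails. Yet agreement between independent noisy samples is evidence against overfitting, so it may permit a better rate.

> **Questions**
> 1. How far can the rate be improved when the empirical minimizers agree, and which property of the sources decides this?
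> 2. What is the cost of agreeing only approximately?

### 1.2. Overview of the Main Results

The answers involve two quantities. The *conflict* $\Delta_S$ is the smallest training error on the pooled sample, minus the weighted average of the smallest training errors on the individual sources. Empirical RCS says exactly that $\Delta_S=0$. The *overlap* at $x$ is $\Omega(x)=\sum_i\sqrt{\pi_i(x)}$, where $\pi_i(x)$ is the probability that a pooled input equal to $x$ came from source $i$. The sources are $(\omega,\tau)$-overlapping if $\Omega\ge\omega$ outside a set of pooled mass at most $\tau$.

For a tolerance $\eta\ge0$ and a failure probability $\delta$, let

$$\Psi(d)=\min\left\{\Big(\frac dn\Big)^{\frac1{2-\beta}},\ \eta+\sqrt{\frac{\tau d}{n}}+\frac dn\right\}+\Big(\frac{\ln(1/\delta)}{n}\Big)^{\frac1{2-\beta}}.\tag{1}$$

**Theorem 1.1** (Optimal Rate, Informal Version of Theorems 4.2 and 5.3). *Fix $K\ge2$ and $1<\omega\le\sqrt K$, and let $e^{-n}\le\delta<16^{-K-1}$. Consider equally sized $(\omega,\tau)$-overlapping sources with Bernstein exponent $\beta$, transfer exponent $\rho\ge1$ and an optimal classifier shared with the target. On the event $\Delta_S\le\eta$, the optimal target excess risk has order $\Psi(d)^{1/\rho}$ in the worst case over classes of at most $2^d$ hypotheses, where $d\le n$. For VC dimension $d$, the same holds up to a factor $\ln(en/d)$.*

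For example, take $\beta=\tau=\eta=0$, $\rho=1$ and $d=\sqrt n$. The earlier guarantee is $\tilde O(n^{-1/4})$, and the optimal one is $\tilde\Theta(n^{-1/2})$.

**Theorem 1.2** (Optimal Constant, Informal Version of Theorems 4.3 and 5.1). *Fix nonatomic source marginals and sample proportions, and let $\omega_*=\operatorname{ess\,inf}\Omega$. Suppose the sources share an optimal classifier. If $\kappa(\omega_*-1)>1$, the excess risk of ERM on the source mixture is at most $\kappa\Delta_S+\tilde O(d/n)+O(n^{-1/2})$ with high probability. If $\kappa(\omega_*-1)<1$, no learner has this guarantee for all classes and label distributions.*

The **contributions** are:

- A lower bound that holds jointly with the agreement event (Theorem 4.2).
- For any nonatomic marginals, an example that identifies the optimal constant (Theorem 4.3).
- Matching upper bounds, derived from a uniform generalization inequality that places no condition on the labels (Section 5).

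Sections 2 and 3 give context and definitions. Sections 4 and 5 state the lower and upper bounds. The appendices contain the full proofs.

## 2. Related Works

### 2.1. Transfer Exponents and Multiple Sources

Hanneke & Kpotufe (2019) introduced transfer exponents. Hanneke & Kpotufe (2022) found the multisource minimax rate under a shared optimal classifier and showed that adapting to it can be impossible. Hanneke & Xu (2026) extended the impossibility to arbitrarily large samples per source. For fixed $K$ and equal parameters, that minimax rate agrees with the rate of Zou et al. (2026), which is the work closest to ours. None of these bounds combines empirical agreement with overlap.

### 2.2. Fast and Data-Dependent Bounds

A complexity term of order $d/n$ usually requires low noise (Massart & Nédélec, 2006) or a small optimal risk (Srebro et al., 2010). Bousquet & Zhivotovskiy (2019) obtain one by allowing abstention. Theorem 5.1 uses none of these.

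Maximal discrepancy (Bartlett et al., 2002), local Rademacher complexities (Koltchinskii, 2006) and wild refitting (Wainwright, 2025) measure overfitting by optimizing a symmetrized or perturbed objective. The conflict uses only $K+1$ ordinary minimal training errors. Estimating bias by comparing a sample with its parts is the idea of the jackknife (Quenouille, 1956). Per-domain regret appears as a training objective in Agarwal & Zhang (2022). Appendix C credits the proof techniques.

## 3. Preliminaries

**Setups.** Labels lie in $\{-1,+1\}$ and the loss is the 0-1 loss. For a class $\mathcal H$, let $R_P$ denote the risk, $h_P^*$ a fixed minimizer in $\mathcal H$, and $\mathcal E_P(h)=R_P(h)-R_P(h_P^*)$. We assume that minimizers exist and that the usual measurability conditions hold. The samples $S_i\sim P_i^{n_i}$ are independent, with empirical distributions $\hat P_i$. Learners may be randomized and improper.

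**Notations.** Put $n=\sum_i n_i$, $w_i=n_i/n$, and

$$\bar P=\sum_i w_iP_i,\qquad R_S=\sum_i w_iR_{\hat P_i},\qquad \bar{\mathcal E}=\sum_i w_i\mathcal E_{P_i}.$$

Let $\mu$ be the input marginal of $\bar P$. The complexity $D$ may be taken as $\ln(2|\mathcal H|)$ for a finite class, or as $d\ln(en/d)$ for a class of VC dimension at most $d$, where $1\le d\le n$.

**Definition 3.1** (Standard Conditions).

- $P$ satisfies the *Bernstein class condition* BCC$(\beta,C_0)$ if $P(h\ne h_P^*)\le C_0\mathcal E_P(h)^\beta$ for all $h\in\mathcal H$. Here $\beta\in[0,1]$ and $0^0=1$, so BCC$(0,1)$ always holds.
- $\rho$ is a *transfer exponent* from $P$ to $Q$ with constant $C_0$ if $\mathcal E_Q(h)\le\mathcal E_Q(h_P^*)+C_0\mathcal E_P(h)^{1/\rho}$ for all $h\in\mathcal H$.
- Distributions satisfy *relaxed covariate shift* (RCS) if they have a common minimizer $h^*$. We then take it as each $h_P^*$.

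**Definition 3.2** (Regret and Conflict). Let

$$\Delta_S(h)=\sum_iw_i\Big(R_{\hat P_i}(h)-\min_{h'\in\mathcal H}R_{\hat P_i}(h')\Big),\qquad \Delta_S=\min_{h\in\mathcal H}\Delta_S(h).$$

**Definition 3.3** (Overlap). Let $\pi_i=w_i\,dP_{i,X}/d\mu$ and $\Omega=\sum_i\sqrt{\pi_i}\in[1,\sqrt K]$. The sources are *$(\omega,\tau)$-overlapping* if $\mu(\Omega<\omega)\le\tau$. We write $\omega_*$ for the essential infimum of $\Omega$ under $\mu$.

*Remark 3.4.* Overlap does not involve the labels. With equal sample sizes:

- Identical marginals give $\Omega=\sqrt K$.
- Two marginals with density ratio in $[1/b,b]$ give $\Omega\ge(1+\sqrt b)/\sqrt{1+b}>1$.
- Two marginals at total variation distance $\tau$ are $(4/3,2\tau)$-overlapping. Indeed, $\mathbb E_\mu|\pi_1-\pi_2|=\tau$, and $\Omega>4/3$ wherever $|\pi_1-\pi_2|\le1/2$.

## 4. Lower Bounds

**Definition 4.1** ($\mathcal M$ Class). Let $n_i=n/K$. The class $\mathcal M(\mathcal H;\beta,\rho,\omega,\tau)$ consists of the tuples $(P_1,\dots,P_K,Q)$ with the following properties.

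- The $K+1$ distributions satisfy RCS and BCC$(\beta,1)$.
- With constants $1$, the number $1$ is a transfer exponent from each $P_i$ to $P_1$, and $\rho$ is a transfer exponent from $P_1$ to $Q$.
- The sources are $(\omega,\tau)$-overlapping.

This is a subclass of the $\mathcal Q$-class in Theorem 5.12 of Zou et al. (2026).

**Theorem 4.2** (Lower Bound on the Agreement Event). *For every $K\ge2$ there is $c>0$ with the following property. For every integer $d\ge1$ there is a class $\mathcal H$ with $|\mathcal H|\le2^d$ such that, whenever*

$$n\ge d,\quad \beta,\tau\in[0,1],\quad 1\le\rho<\infty,\quad 1<\omega\le\sqrt K,\quad \eta\ge0,\quad e^{-n}\le\delta<16^{-K-1},$$

*every learner $\hat h$ satisfies, for some tuple in $\mathcal M(\mathcal H;\beta,\rho,\omega,\tau)$,*

$$\mathbb P\Big(\Delta_S\le\eta\ \text{ and }\ \mathcal E_Q(\hat h)\ge c\,\Psi(d)^{1/\rho}\Big)>\delta.$$

*Proof Sketch.* Each of the four sources of error in (1) has its own instance. The main one produces $\sqrt{\tau d/n}$. Source 1 poses a noisy learning problem on a private region of mass at most $\tau$. Each other source has a private region that also contains many uninformative features. It overfits one of them, and its empirical minimizers then put no restriction on the choice made by source 1. So the samples agree, although no learner can solve the problem. See Appendix A.1. ∎

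**Theorem 4.3** (Lower Bound on the Constant). *Fix positive rational weights $w_i$ and nonatomic marginals $P_{i,X}$. Let $\kappa>0$ satisfy $\kappa(\omega_*-1)<1$. Let $n\to\infty$ with $n_i=w_in$, and let $N=N(n)$ satisfy $1\ll\ln N\ll n$. There are $c>0$ and classes of size $N$ with the following property. For every sequence of learners, there are conditional label distributions, common to all sources and with Bayes classifier in the class, such that*

$$\mathbb P\Big(\mathcal E_{\bar P}(\hat h)\ge\kappa\Delta_S+c\sqrt{\ln N/n}\Big)\to1.$$

*Remark 4.4.* In this regime $\ln N/n+n^{-1/2}=o(\sqrt{\ln N/n})$, so the remainder in Theorem 1.2 cannot absorb the last term. If $\omega_*=1$, no finite $\kappa$ works.

## 5. Upper Bounds

> **Algorithm 1** (Pooled ERM)
> **Input:** $\mathcal H$ and $S_1,\dots,S_K$.
> **Output:** any $\hat h_{\rm ERM}\in\arg\min_{h\in\mathcal H}R_S(h)$.

The output satisfies $\Delta_S(\hat h_{\rm ERM})=\Delta_S$. If the sample sizes are equal or empirical RCS holds, this is Algorithm 5 of Zou et al. (2026).

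### 5.1. The Case of General Sources

**Theorem 5.1** (Regret Controls Overfitting). *Let the sources be $(\omega,\tau)$-overlapping with $\omega>1$. Let $\kappa>1/(\omega-1)$ and $t\ge1$, and put*

$$r_\beta=\sqrt{\tau D/n}+D/n+(t/n)^{1/(2-\beta)}.$$

*(a) There is $C=C(K,\omega,\kappa)$ such that, with probability at least $1-e^{-t}$,*

$$R_{\bar P}(h)-R_S(h)\le\kappa\Delta_S(h)+Cr_0\quad\text{for all }h\in\mathcal H.$$

*(b) Suppose each source satisfies BCC$(\beta,C_0)$. There is $C=C(K,\omega,\kappa,C_0)$ such that, with probability at least $1-e^{-t}$,*

$$\bar{\mathcal E}(h)\le(1+\kappa)\Delta_S(h)+Cr_\beta\quad\text{for all }h\in\mathcal H.$$

*If the sources also satisfy RCS, then on the same event $\mathcal E_{\bar P}(\hat h_{\rm ERM})\le\kappa\Delta_S+Cr_\beta$.*

The last assertion, with $\omega=\omega_*$ and $\tau=\beta=0$, matches Theorem 4.3. For two equally sized sources with the same marginal, the critical constant is $1+\sqrt2$.

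Since $\mathcal E_{P_i}\le\bar{\mathcal E}/w_i$, part (b) gives a target bound that needs neither form of RCS.

**Corollary 5.2** (Optimistic-Type Bound). *In Theorem 5.1(b), let $\rho_i$ be a transfer exponent from $P_i$ to $Q$ with constant $C_0$. With probability at least $1-e^{-t}$,*

$$\mathcal E_Q(\hat h_{\rm ERM})\le\min_{i}\left\{\mathcal E_Q(h^*_{P_i})+C_0\Big(\frac{(1+\kappa)\Delta_S+Cr_\beta}{w_i}\Big)^{1/\rho_i}\right\}.$$

### 5.2. The Case of the $\mathcal M$ Class

**Theorem 5.3** (Matching Upper Bound). *Let $\omega>1$, $\rho\ge1$, $\eta\ge0$ and $\delta\le1/e$. There is $C=C(K,\omega)$ such that, for every class $\mathcal H$ of complexity $D$ and every tuple in $\mathcal M(\mathcal H;\beta,\rho,\omega,\tau)$,*

$$\mathbb P\Big(\Delta_S\le\eta\ \text{ and }\ \mathcal E_Q(\hat h_{\rm ERM})>C\,\Psi(D)^{1/\rho}\Big)\le\delta.$$

*Remark 5.4* (Tightness of the Earlier Rate). With $\tau=1$ and $\eta=0$, Theorem 4.2 shows that the rate of Zou et al. (2026) is nearly tight on the agreement event, for fixed $K$ and equal parameters. Their own hard instances, with equal parameters and a shared optimum, have identical sources. For $\beta=0$ and $1\ll d\ll n$, Theorem 5.3 shows that such instances cannot witness this tightness.

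## 6. Discussion

**Two overlapping sources are enough.** Under empirical RCS, ERM is empirically optimal on every source. Corollary 5.2 can then be applied to any fixed subset of sources, using that subset's weights and overlap. The learner does not need to know the subset.

**Scope.** The constants in Theorems 4.2 and 5.3 depend on $K$ and $\omega$, and we do not optimize this dependence. The lower bounds use constructed classes and are not claimed for every class. For $\beta>0$, the upper bounds use the ordinary BCC. Under the relaxed BCC of Zou et al. (2026), which permits far-apart minimizers, we obtain only the $\beta=0$ form of Theorem 5.1.

## 7. Conclusion

For a fixed number of sources in the class $\mathcal M$, empirical agreement confines the slow complexity term to the region where the sources fail to overlap. ERM attains the resulting rate without knowing the overlap. In the worst case over classes, no learner improves on it by more than a logarithmic factor.

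## A. Proofs of the Lower Bounds

### A.1. Proof of Theorem 4.2

**The class.** Let $N=\lfloor(2^{d/K}/K)^{1/2}\rfloor$ and $M=KN^2$. If $N<16$, call $d$ *small* and use $N=M=2$ instead.

The inputs are a point $x_0$ and the pairs $(j,u)\in[K]\times\{\pm1\}^M$. A hypothesis is indexed by $\mathbf k=(k_1,\dots,k_K)$, where $k_1\in[N]$ and $k_j\in\{k_1\}\cup\{N+1,\dots,M\}$ for $j\ge2$. It predicts

$$h_{\mathbf k}(x_0)=1,\qquad h_{\mathbf k}(j,u)=u_{k_j}.$$

There are two hypotheses if $d$ is small, and at most $M^K\le2^d$ otherwise.

**The distributions.** Assume for Cases 1–3 that $d$ is not small. Put $q=\ln N/(2n)$, so that $c_Kd/n\le q\le1$. For $\epsilon\in[q,q^{1/(2-\beta)}]$, set $p=\epsilon^2/q$ and $\gamma=q/\epsilon$. Then $p,\gamma\le1$ and

$$p\gamma=\epsilon,\qquad p\gamma^2=q,\qquad p\le\epsilon^\beta.$$

For $\theta\in[N]$, let $P^j_{\theta,p,\gamma}$ output $(x_0,1)$ with probability $1-p$. Otherwise it outputs $((j,u),y)$, with $u$ uniform and $\mathbb E[y\mid u]=\gamma u_\theta$. We use two layouts:

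- *shared*, where $P_j=P^1_{\theta,p,\gamma}$ for every $j$;
- *separated*, where $P_j=P^j_{\theta,p,\gamma}$ for every $j$.

In both, the target is $Q=P^1_{\theta,\epsilon^{1/\rho},1}$.

**Membership in $\mathcal M$.** The hypothesis $h^*=h_{(\theta,\dots,\theta)}$ is optimal for all these distributions. Under $P^j_{\theta,p,\gamma}$, the excess risk of $h_{\mathbf k}$ is $\frac\epsilon2\mathbb 1[k_j\ne\theta]$, and its disagreement with $h^*$ is $\frac p2\mathbb 1[k_j\ne\theta]$. BCC$(\beta,1)$ follows from $p/2\le(\epsilon/2)^\beta$. The target is realizable, so it also satisfies BCC$(\beta,1)$.

Since $k_1\ne\theta$ implies $k_j\ne\theta$, we have $\mathcal E_{P_1}\le\mathcal E_{P_j}$. Since $\epsilon^{1/\rho}/2\le(\epsilon/2)^{1/\rho}$, we have $\mathcal E_Q\le\mathcal E_{P_1}^{1/\rho}$.

In the shared layout, $\Omega=\sqrt K$ almost everywhere. In the separated layout, $\Omega=\sqrt K$ outside a set of mass $p$, so it suffices that $p\le\tau$.

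**No learner finds $\theta$.** For $k\in[N]$, let $b_k=\mathbb E_u[\hat h(1,u)u_k]$, and let $G_k$ be the event $b_k>3/4$. Bessel's inequality gives $\sum_kb_k^2\le1$, so these events are disjoint. Outside $G_\theta$,

$$\mathcal E_Q(\hat h)\ge\epsilon^{1/\rho}(1-b_\theta)/2\ge\epsilon^{1/\rho}/8.$$

For a given layout, let $\mathbb P_\theta$ be the law of the training set, and let $\mathbb P_0$ be its law when $\gamma$ is replaced by $0$. Choose $\theta$ with $\mathbb P_0(G_\theta)\le1/N$. The likelihood ratio $d\mathbb P_\theta/d\mathbb P_0$ has second moment $(1+p\gamma^2)^n\le\sqrt N$ under $\mathbb P_0$. By Cauchy–Schwarz, every event $A$ satisfies

$$\mathbb P_\theta(A)\le N^{1/4}\sqrt{\mathbb P_0(A)}.\tag{2}$$

In particular, $\mathbb P_\theta(G_\theta)\le1/2$. In each of Cases 1–3, we show that $\{\Delta_S\le\eta\}\setminus G_\theta$ has probability at least $1/4$.

**Case 1: $\epsilon=q$.** Use the shared layout. Here $\gamma=1$, so $h^*$ makes no mistakes and $\Delta_S=0$.

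**Case 2: $\epsilon=\min\{\sqrt{\tau q},q^{1/(2-\beta)}\}$, provided $\tau\ge q$.** Use the separated layout, for which $p\le\tau$. For $j\ge2$, let $A_j$ be the event that no index above $N$ has the fewest mistakes on $S_j$ among all $M$ coordinates. Under $\mathbb P_0$ the coordinates are exchangeable, so $\mathbb P_0(A_j)\le N/M=1/(KN)$. By (2),

$$\mathbb P_\theta\Big(G_\theta\cup\bigcup_{j\ge2}A_j\Big)\le\sqrt2\,N^{-1/4}<3/4.$$

Outside this event, choose $k_1\in[N]$ optimally for $S_1$. For each $j\ge2$, choose an optimal $k_j>N$ for $S_j$. Then $h_{\mathbf k}\in\mathcal H$ is optimal on every sample, so $\Delta_S=0$.

**Case 3: $\epsilon=\min\{\eta/(12K),q^{1/(2-\beta)}\}$, provided $\eta\ge12Kq$.** Use the shared layout. Let $f_k=y(u_k-u_\theta)/2$, with $f_k=0$ at $x_0$. Then $|f_k|\le1$, $\mathbb Ef_k\le0$ and $\mathbb Ef_k^2\le p/2$. Hence $\mathbb Ee^{\gamma f_k}\le e^{q/2}$. The exponential-moment bound for a maximum gives

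$$\mathbb E\Delta_S(h^*)=\frac1n\sum_i\mathbb E\max_{k\le N}\sum_{S_i}f_k\le\frac{K\ln N+nq/2}{n\gamma}\le3K\epsilon.$$

By Markov's inequality, $\mathbb P_\theta(\Delta_S>\eta)\le1/4$.

**Case 4: $\epsilon=s^{1/(2-\beta)}$ with $s=\ln(1/\delta)/(8n)\le1/8$, for any $d$.** Fix $x_1=(1,u)$ with $u_1\ne u_2$. Set $p=\epsilon^\beta$ and $\gamma=\epsilon^{1-\beta}$. For $\sigma=\pm1$, each source puts mass $p$ on $x_1$, with mean label $\sigma\gamma$. The target puts mass $\epsilon^{1/\rho}$ on $(x_1,\sigma)$. All remaining mass is on $(x_0,1)$. A wrong prediction at $x_1$ costs $\epsilon$ on each source and $\epsilon^{1/\rho}$ on the target, so both tuples lie in $\mathcal M$.

Let $A$ be the event that the labels at $x_1$ have a nonnegative sum in every sample. On $A$ we have $\Delta_S=0$. The measure $\sqrt{\mathbb P_+\mathbb P_-}$ is a product measure that is symmetric in these labels. Its total mass is

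$$\big(1-p+p\sqrt{1-\gamma^2}\big)^n\ge(1-s)^n\ge\delta^{1/4},$$

and $A$ carries at least a fraction $2^{-K}$ of it. By Cauchy–Schwarz,

$$\sum_{S\in A}\min\{\mathbb P_+(S),\mathbb P_-(S)\}\ge\tfrac12\,4^{-K}\sqrt\delta.$$

So for some $\sigma$, we have $\mathbb P_\sigma(A,\ \hat h(x_1)\ne\sigma)\ge4^{-K-1}\sqrt\delta>\delta$.

**Combining the cases.** Use the available case with the largest $\epsilon$. If the proviso of Case 2 or Case 3 fails, the corresponding value is at most $q$ and is covered by Case 1. If $d$ is small, then $d$ is bounded in terms of $K$, and Case 4 alone has the order of $\Psi(d)$. Thus $\epsilon\ge c'\Psi(d)$ for some $c'=c'(K)\le1$. Since $\rho\ge1$, the theorem holds with $c=c'/8$. ∎

### A.2. Proof of Theorem 4.3

Choose $\omega'>\omega_*$ and $\zeta\in(0,1)$ with $\kappa(\omega'-1)<\zeta^2$.

**A region of nearly minimal overlap.** The probability vectors $z$ with $\sum_i\sqrt{z_i}<\omega'$ form a relatively open set, which is a countable union of closed convex sets. The map $\pi=(\pi_i)_i$ therefore sends some set $A$ of mass $b=\mu(A)>0$ into one of them. By convexity, the averages $\bar\pi_i=\mathbb E_\mu[\pi_i\mid A]=w_iP_{i,X}(A)/b$ satisfy $\sum_i\sqrt{\bar\pi_i}<\omega'$.

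**The instance.** Lyapunov's theorem states that a finite nonatomic $\mathbb R^K$-valued measure has convex range. By repeated halving, we can thus split $A$ into $2^N$ cells that have equal mass under each $P_{i,X}$. Label the cells by $u\in\{\pm1\}^N$. For $k\in[N]$, let $h_k=u_k$ on $A$ and $h_k=1$ elsewhere. Put

$$e_n=\sqrt{b\ln N/(2n)},\qquad\gamma=2\zeta e_n/b\to0.$$

Under $\mathbb P_\theta$, the label is $1$ outside $A$ and has conditional mean $\gamma u_\theta$ on $A$. Then $h_\theta$ is the Bayes classifier. As before, $\mathbb P_0$ corresponds to $\gamma=0$.

**The excess risk.** Let $b_k=\mathbb E_\mu[\hat h\,u_k\mid A]$. Then $\mathcal E_{\bar P}(\hat h)\ge\zeta e_n(1-b_\theta)$. By Bessel's inequality, at most $(1-\zeta)^{-2}$ indices have $b_k>1-\zeta$. Hence some $\theta$ has $\mathbb P_0(b_\theta>1-\zeta)=O(1/N)$.

The log-likelihood ratio is the sum of $\ln(1+\gamma yu_\theta)$ over the examples in $A$. Under $\mathbb P_\theta$, its mean is $(1+o(1))nb\gamma^2/2=(\zeta^2+o(1))\ln N$, and its variance is $O(\ln N)$. By Chebyshev's inequality, the ratio is at most $N^\zeta$ with probability tending to one. Therefore

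$$\mathbb P_\theta(b_\theta>1-\zeta)\le O(N^{\zeta-1})+o(1)\to0.$$

So $\mathcal E_{\bar P}(\hat h)\ge\zeta^2e_n$ with probability tending to one.

**The conflict.** Let $T_i(k)$ be the sum of $yu_k/2$ over the examples of $S_i$ in $A$. Then

$$n\Delta_S=\sum_i\max_kT_i(k)-\max_k\sum_iT_i(k).$$

Source $i$ has $(b\bar\pi_i+o_P(1))n$ examples in $A$, and none if $\bar\pi_i=0$. Given these counts, the variables $yu_k$ with $k\ne\theta$ are independent fair signs.

We use the classical moderate deviation estimate: for $\ell\asymp n$ and fixed $s>0$, half the sum of $\ell$ fair signs exceeds $s\sqrt{\ell\ln N/2}$ with probability $N^{-s^2+o(1)}$. By independence across $k$,

$$\max_{k\ne\theta}T_i(k)=(\sqrt{\bar\pi_i}+o_P(1))\,ne_n,\qquad\max_{k\ne\theta}\sum_iT_i(k)=(1+o_P(1))\,ne_n.$$

Also $T_i(\theta)=(\zeta\bar\pi_i+o_P(1))ne_n$, and $\zeta\bar\pi_i\le\sqrt{\bar\pi_i}$. Thus $\Delta_S\le(\omega'-1)e_n$ with probability tending to one. The theorem follows with $c=(\zeta^2-\kappa(\omega'-1))\sqrt{b/2}$. ∎

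## B. Proofs of the Upper Bounds

We first work with Poisson samples and a finite class $\mathcal F$. Let $\phi_h(x,y)=yh(x)/2$, which equals $1/2$ minus the loss. For a Poisson process $\Pi$ of finite intensity $\nu$ and a weight $s:\mathcal X\to[0,1]$, define

$$W^{\nu,s}(h)=\sum_{(x,y)\in\Pi}s(x)\phi_h(x,y)-\int s\phi_h\,d\nu.$$

**Lemma B.1** (Comparison). *Let $\lambda>0$. Suppose the input marginals of two finite intensities satisfy $s^2\,d\nu_X\le e^{-2\lambda}d\nu'_X$. Then for every $m\in\mathbb R^{\mathcal F}$,*

$$\mathbb E\max_{\mathcal F}(m+W^{\nu,s})\le\mathbb E\max_{\mathcal F}(m+W^{\nu',1})+\lambda^{-1}\ln|\mathcal F|.$$

*Proof.* Let $F(\mathbf z)=\lambda^{-1}\ln\sum_he^{\lambda z_h}$, so that $0\le F(\mathbf z)-\max_hz_h\le\lambda^{-1}\ln|\mathcal F|$. With $\mathbf h_x=(h(x)/2)_{h\in\mathcal F}$, put

$$\psi_{\mathbf z,x}(b)=F(\mathbf z+b\mathbf h_x)-F(\mathbf z)-b\langle\nabla F(\mathbf z),\mathbf h_x\rangle.$$

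Let $q_b$ be the mass that the probability vector $\nabla F(\mathbf z+b\mathbf h_x)$ gives to $\{h:h(x)=1\}$. Differentiation yields $\psi''=\lambda q_b(1-q_b)$ and $\psi'''=\lambda(1-2q_b)\psi''$. Hence $e^{-\lambda}\psi''(0)\le\psi''(b)\le e^{\lambda}\psi''(0)$ for $|b|\le1$. For either label $y$, Taylor's formula gives

$$\psi(ys)\le\tfrac12e^\lambda s^2\psi''(0),\qquad\psi(y)\ge\tfrac12e^{-\lambda}\psi''(0).\tag{3}$$

For $\theta\in[0,1]$, let $U_\theta=m+W^{\theta\nu,s}+W^{(1-\theta)\nu',1}$, using independent processes. The generator formula for compensated compound Poisson processes gives

$$\frac d{d\theta}\mathbb EF(U_\theta)=\mathbb E\left[\int\psi_{U_\theta,x}(ys(x))\,d\nu-\int\psi_{U_\theta,x}(y)\,d\nu'\right].$$

The quantity $\psi''_{U_\theta,x}(0)$ does not depend on $y$. So (3) and the hypothesis make this derivative nonpositive, and $\mathbb EF(U_1)\le\mathbb EF(U_0)$. ∎

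We use the following consequence of Wu (2000, Proposition 3.1). Let $F$ be an integrable function of a Poisson process of intensity $\nu$, and let $\partial_zF$ be its change when the point $z$ is added. If always $|\partial_zF|\le1$ and $\int(\partial_zF)^2d\nu\le\sigma^2$, then

$$\mathbb P\big(|F-\mathbb EF|>\sqrt{2\sigma^2t}+2t\big)\le2e^{-t}.\tag{4}$$

**Lemma B.2** (Concentration). *Let $Y=\max_{h\in\mathcal F}\big(c_h+\sum_{z\in\Pi}f_h(z)\big)$, where the $c_h$ are constants, $|f_h|\le1$ and $\int f_h^2\,d\nu\le V$. With probability at least $1-2e^{-t}$,*

$$|Y-\mathbb EY|\le\sqrt{8Vt}+2t+\ln|\mathcal F|.$$

*Proof.* Let $F=\ln\sum_h\exp(c_h+\sum_{\Pi}f_h)$, so that $0\le F-Y\le\ln|\mathcal F|$. We have $\partial_zF=\ln\sum_hq_he^{f_h(z)}\in[-1,1]$, for a probability vector $(q_h)$ that does not depend on $z$. Moreover,

$$\sum_hq_hf_h(z)\le\partial_zF\le\sum_hq_h(e^{f_h(z)}-1).$$

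Thus $|\partial_zF|\le2\sum_hq_h|f_h(z)|$, and Jensen's inequality gives $\int(\partial_zF)^2d\nu\le4V$. Now apply (4). ∎

**Lemma B.3** (Localized Inequality). *Take $\omega,\tau,\kappa,t$ as in Theorem 5.1. Fix $g_1,\dots,g_K\in\mathcal H$ and $\mathcal F\subseteq\mathcal H$ such that $\sum_iw_iP_i(h\ne g_i)\le v$ for all $h\in\mathcal F$. Let*

$$G(h)=\sum_iw_i\big[(R_{P_i}-R_{\hat P_i})(h)-(R_{P_i}-R_{\hat P_i})(g_i)\big].$$

*There is $C=C(K,\omega,\kappa)$ such that, with probability at least $1-e^{-t}$, every $h\in\mathcal F$ satisfies*

$$G(h)\le\kappa\Delta_S(h)+C\Big(\sqrt{\tau D/n}+(D+t)/n+\sqrt{vt/n}\Big).$$

*Proof.* In Steps 1–3, $\mathcal F$ is finite. Put $L=\ln(2|\mathcal F|)$ and $\xi=\sqrt{\tau nL}+L+t+\sqrt{nvt}$.

**Step 1: dividing the pooled noise among the sources.** Extend each $S_i$ to an infinite i.i.d. sequence. Let $\Pi_i$ consist of its first $n_i'$ terms, where $n_i'\sim\mathrm{Poisson}(n_i)$ is drawn independently. Then $\Pi_i$ is a Poisson process of intensity $n_iP_i$. Let $W_i=W^{n_iP_i,1}$ be built from $\Pi_i$, and let $m_i(h)=n_i\mathbb E_{P_i}\phi_h$. The superposition of the $\Pi_i$ has intensity $\nu=n\bar P$, and we build every $W^{\nu,s}$ from it.

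Set $a=1+1/\kappa<\omega$, $\lambda=\ln(\omega/a)$ and $B=\{\Omega<\omega\}$. Define

$$s_i=\frac{a\sqrt{\pi_i}}{\Omega}\,\mathbb 1_{B^c}.$$

Then $\sum_is_i=a\mathbb 1_{B^c}$, and so

$$\sum_i(m_i+aW_i)=\sum_i(m_i+W^{\nu,s_i})+aW^{\nu,\mathbb 1_B}.$$

Also $s_i\le e^{-\lambda}\sqrt{\pi_i}$, which gives $s_i^2\,d\nu_X\le e^{-2\lambda}n_i\,dP_{i,X}$. Lemma B.1 therefore applies to the $i$-th term with $\nu'=n_iP_i$.

For the last term, $\ln\mathbb E\exp(uW^{\nu,\mathbb 1_B}(h))\le\tau nu^2/4$ for $0<u\le2$. Its expected maximum is thus at most $\inf_{0<u\le2}(L/u+\tau nu/4)\le\sqrt{\tau nL}+L$. Bounding the maximum of a sum by the sum of the maxima, we obtain

$$\mathbb E\max_{\mathcal F}\sum_i(m_i+aW_i)\le\sum_i\mathbb E\max_{\mathcal F}(m_i+W_i)+C\xi.\tag{5}$$

**Step 2: concentration.** In source $i$, replace $\phi_h$ by $f_{i,h}=\phi_h-\phi_{g_i}$, and redefine $m_i$ and $W_i$ accordingly. This shifts $m_i$ by a constant and $W_i$ by a centered random variable, neither depending on $h$. Both sides of (5) change equally, so (5) still holds.

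Now $|f_{i,h}|=\mathbb 1[h\ne g_i]$ and $\sum_in_i\mathbb E_{P_i}f_{i,h}^2\le nv$. Apply Lemma B.2 to each maximum on the right of (5). Apply it also to $1/a$ times the maximum on the left, with points marked by their source. Write $X_i=m_i+W_i$. Except with probability $2(K+1)e^{-t}$, every $h\in\mathcal F$ satisfies

$$\frac1\kappa\sum_i\big(X_i(h)-m_i(h)\big)\le\sum_i\Big(\max_{\mathcal F}X_i-X_i(h)\Big)+C\xi.\tag{6}$$

**Step 3: returning to fixed sample sizes.** By (4), $k_i=|n_i'-n_i|\le\sqrt{2n_it}+2t$ except with probability $2e^{-t}$. Given $n_i'$, the $k_i$ examples by which $\Pi_i$ and $S_i$ differ are i.i.d. from $P_i$.

Write $p_{i,h}=P_i(h\ne g_i)$. The number of these examples with $h\ne g_i$ has exponential moment at most $e^{2k_ip_{i,h}}$. Except with probability $e^{-t}$, it is therefore at most $2k_ip_{i,h}+L+t$ for all $h\in\mathcal F$. Since $n_ip_{i,h}\le nv$, we have $k_ip_{i,h}\le\sqrt{2nvt}+2t$.

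Consequently, $X_i$ is uniformly within $C\xi$ of

$$\tilde X_i(h)=n_i\big(R_{\hat P_i}(g_i)-R_{\hat P_i}(h)\big).$$

We have $\sum_i(\tilde X_i-m_i)=nG$ and $\sum_i(\max_{\mathcal F}\tilde X_i-\tilde X_i(h))\le n\Delta_S(h)$. So (6) gives $G(h)\le\kappa\Delta_S(h)+C\xi/n$. This settles the case $D=\ln(2|\mathcal H|)$.

**Step 4: VC classes.** Take a maximal $(d/n)$-separated subset of $\mathcal F$ for the distance $\mu(h\ne h')$. By Haussler (1995), it has at most $e(d+1)(2en/d)^d$ elements. Steps 1–3 apply to it with $L\le CD$.

The relative VC inequality (see Zou et al., 2026, Lemma B.1) states that, except with probability $e^{-t}$, all $h,h'\in\mathcal H$ satisfy

$$n_i\hat P_i(h\ne h')\le2n_iP_i(h\ne h')+C(D+t).$$

Summing over $i$ shows that replacing $h$ by its nearest element of the subset changes $G(h)$ and $\Delta_S(h)$ by at most $C(D+t)/n$.

The total failure probability is at most $8Ke^{-t}$. Replacing $t$ by $t+\ln(8K)$ finishes the proof. ∎

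*Proof of Theorem 5.1.* We may assume $t\le n$, since otherwise the bounds are trivial.

(a) Apply Lemma B.3 with $\mathcal F=\mathcal H$, $v=1$, and all $g_i$ equal to one fixed $g$. Bound $R_{\bar P}(g)-R_S(g)$ by Hoeffding's inequality. Use confidence parameter $t+1$ in both.

(b) Take $g_i=h^*_{P_i}$ and $\epsilon=(t/n)^{1/(2-\beta)}$. Fix $\kappa'$ with $1/(\omega-1)<\kappa'<\kappa$. For $j\ge1$, let $\mathcal F_j=\{h\in\mathcal H:\bar{\mathcal E}(h)\le2^j\epsilon\}$. By BCC and Jensen's inequality, Lemma B.3 applies to $\mathcal F_j$ with $v_j=C_0(2^j\epsilon)^\beta$. We use it with $\kappa'$ and confidence parameter $t+j$, so the total failure probability is less than $e^{-t}$.

Since $t/n=\epsilon^{2-\beta}$, for any fixed $\zeta>0$ we have

$$\frac{t+j}n+\sqrt{\frac{v_j(t+j)}n}\le(1+\sqrt{C_0})(1+j)2^{j/2}\epsilon\le\zeta2^{j-1}\epsilon+C(\zeta,C_0)\,\epsilon.$$

The least $j$ with $h\in\mathcal F_j$ satisfies $2^{j-1}\epsilon\le\bar{\mathcal E}(h)+\epsilon$. After rescaling $\zeta$, we conclude that for every $h\in\mathcal H$,

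$$G(h)\le\kappa'\Delta_S(h)+\zeta\bar{\mathcal E}(h)+Cr_\beta,$$

where $C$ now also depends on $\zeta$ and $C_0$. Finally,

$$\bar{\mathcal E}(h)=G(h)+\sum_iw_i\big(R_{\hat P_i}(h)-R_{\hat P_i}(h^*_{P_i})\big).$$

The last sum is at most $\Delta_S(h)$. Under RCS it is nonpositive at $\hat h_{\rm ERM}$, and $\bar{\mathcal E}=\mathcal E_{\bar P}$. Both claims follow on choosing $\zeta$ with $1-\zeta=(1+\kappa')/(1+\kappa)\ge\kappa'/\kappa$. ∎

*Proof of Theorem 5.3.* Let $t=\ln(2/\delta)$. In $\mathcal M$, we have $\mathcal E_Q(h)^\rho\le\min_i\mathcal E_{P_i}(h)$ for all $h\in\mathcal H$. We bound this minimum at $\hat h_{\rm ERM}$ in two ways, each failing with probability at most $e^{-t}$.

First, on $\{\Delta_S\le\eta\}$, Theorem 5.1(b) with $\kappa=2/(\omega-1)$ bounds it by $C(\eta+r_\beta)$.

Second, some $i$ satisfies $R_{\hat P_i}(\hat h_{\rm ERM})\le R_{\hat P_i}(h^*)$. The uniform Bernstein inequality gives, for all $i$ and $h$,

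$$\mathcal E_{P_i}(h)\le R_{\hat P_i}(h)-R_{\hat P_i}(h^*)+C\sqrt{P_i(h\ne h^*)\tfrac{D+t}n}+C\tfrac{D+t}n.$$

For VC classes this is Lemma B.1 of Zou et al. (2026). For finite classes it follows from Bernstein's inequality and a union bound. Substituting BCC and solving gives $\mathcal E_{P_i}(\hat h_{\rm ERM})\le C((D+t)/n)^{1/(2-\beta)}$.

The smaller of the two bounds is at most $C\Psi(D)$. ∎

## C. Discussions about the Proof Techniques

### C.1. The Lower Bound

The change-of-measure arguments are standard, and the scaling of mass and noise follows Hanneke & Kpotufe (2019). The additional requirement is that the learner must fail while the samples agree and the transfer exponents between sources remain valid. The uninformative coordinates in Case 2 meet both conditions.

### C.2. The Upper Bound

Lemma B.1 is a Poisson analogue of the Gaussian comparison with drift of Vitale (2000). It uses the soft maximum of Chatterjee (2005), an interpolation of Poisson intensities as in Franz & Leone (2003), and the third-derivative bound familiar from Bach (2010).

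The step specific to several sources is the choice $s_i\propto\sqrt{\pi_i}$ in Lemma B.3. It divides the pooled noise, amplified by almost $\omega$, into $K$ parts, each dominated by the noise of one source. Because the bounds in (3) do not depend on the label, only the marginals need to overlap.
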